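\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Limits of smoothness for backward stochastic Volterra equations with deterministic generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We study the pathwise smoothness of $t\mapsto Z(t,s)$ for scalar backward stochastic Volterra equations driven by a Brownian motion. Suppose that the generator is deterministic with bounded derivatives of orders one to four, that the free term is $C^3$ in $t$, and that the random inputs have moments of all orders. We prove that $Z(\cdot,s)$ is then of class $C^\gamma$ for every $\gamma<16/9=1.777\ldots$. No further smoothness of the data raises the exponent above $(3+\sqrt{17})/4=1.780\ldots$. Indeed, for the generator $\sin z$ and every larger $\gamma<2$ we construct a $C^\infty$ free term for which $Z(t,s)=|\sin4\pi(s-t)|^\gamma$ when $s\le1/2$. The gap between the two exponents remains open. As an application, we obtain both bounds for controlled forward-backward Volterra systems without jumps.

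\section{Introduction}

This paper asks how smooth the solution of a \emph{backward stochastic Volterra integral equation} (BSVIE) is in its first time variable. The question comes from optimal control. The maximum principles of Agram, {\O}ksendal and Yakhlef \cite{AOY} use a Hamiltonian which contains $\partial Z/\partial t$. They therefore assume that $t\mapsto Z(t,s)$ is $C^1$ for all $s,\omega$, and that
\begin{equation}\label{hyp}
\E\Big[\int_0^T\!\!\int_0^T\Big(\frac{\partial Z}{\partial t}(t,s)\Big)^2ds\,dt\Big]<\infty ;
\end{equation}
see (2.3) in \cite{AOY}. One might expect that, for smooth data, $C^1$ can be replaced here by any order of smoothness.

To see what actually happens, take $T=1$ and consider the equation
\begin{equation}\label{sine}
Y(t)=\zeta(t)+\int_t^1\sin Z(t,s)\,ds-\int_t^1Z(t,s)\,dB(s),\qquad t\in[0,1].
\end{equation}
Here $B$ is a one-dimensional Brownian motion with completed natural filtration $\mathbb F=\{\F_t\}_{t\geq0}$. We call an $\F_1$-measurable free term $\zeta$ \emph{smooth} if its paths are $C^\infty$ and every norm $\|\zeta\|_{C^q[0,1]}$ has moments of all orders. We will show that there is a smooth $\zeta$ for which
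\[
Z(t,s)=|\sin4\pi(s-t)|^{9/5},\qquad 0\le t\le s\le \tfrac12,
\]
and that there is no such $\zeta$ if $9/5$ is replaced by $7/4$.

More generally, we consider
\begin{equation}\label{bsvie}
Y(t)=\zeta(t)+\int_t^1g(t,\Theta(s),Z(t,s))\,ds-\int_t^1Z(t,s)\,dB(s),\qquad t\in[0,1],
\end{equation}
where $g$ is deterministic and $\Theta$ is an adapted finite-dimensional process such that $\int_0^1|\Theta|^2ds$ has moments of all orders. In the control problem, $\Theta(s)=(s,X(s),Y(s),u(s))$. Let $\gamma^*$ be the supremum of the exponents $\gamma$ with the following property: whenever $\zeta$ is smooth and all derivatives of $g$ are bounded, $Z$ has a version with $Z(\cdot,s)\in C^\gamma[0,s]$ for a.a.\ $(s,\omega)$. Theorems \ref{main} and \ref{example} give
\begin{equation}\label{bounds}
1.7777\ldots=\frac{16}{9}\ \le\ \gamma^*\ \le\ \frac{3+\sqrt{17}}{4}=1.7807\ldots
\end{equation}
We do not determine $\gamma^*$ exactly. The lower bound is proved only for deterministic generators and without jumps. The example behind the upper bound remains a solution, with zero jump integrand, if an independent Poisson random measure is added to the filtration.

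The usual method is to differentiate the equation in $t$. This can be done twice, because the second derivative produces the term $g_{zz}(\partial_tZ)^2$, which is integrable in $s$. A third derivative would produce $(\partial_tZ)^3$, which the a priori estimates do not control. Together with the Sobolev embedding, the method gives the exponent $3/2$. To go further we estimate how many essentially different shapes the function $t\mapsto g_{zz}(t,\Theta(s),Z(t,s))$ can take. For the example we run the equation forward in $s$ and use the generator to remove the high frequencies of a rough random function. Each removal leaves noise of lower frequency, which is removed in turn. The number $(3+\sqrt{17})/4$ comes from the fixed point of this recursion.

Differentiability of backward stochastic differential equations (BSDEs) in a parameter is classical; see e.g.\ \cite{AID} and \cite{EPQ}. For BSVIEs, the works nearest to ours are \cite{HO} and \cite{H}. Hu and {\O}ksendal \cite{HO} take up the smoothness question of \cite{AOY} and obtain a bound of the type \eqref{hyp} for linear equations. Hamaguchi \cite{H} treats nonlinear equations and obtains one derivative in $t$, with values in a space of processes; see also \cite{HP}. Diaz-Lozano and Di Nunno \cite{DD} prove an averaged H\"older estimate in the \emph{second} time variable. We know of no published result that gives, in the generality of \eqref{bsvie}, a pathwise exponent above $3/2$, or that gives a finite upper bound for $\gamma^*$.

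\section{Smoothness of solutions of BSVIE}

We write $\|\cdot\|_p$ for the norm of $L^p(P)$. The space $\HH^p$ consists of the progressive processes $\varphi$ with
\[
\|\varphi\|_{\HH^p}:=\Big\|\Big(\int_0^1|\varphi(s)|^2ds\Big)^{1/2}\Big\|_p<\infty .
\]
Throughout, $2\le p<\infty$. For $F\in L^2(\F_1)$ we let $\D F$ be the integrand in the representation $F=\E[F]+\int_0^1\D F\,dB$. In the notation of \cite{AOY}, $\D F(s)=\E[D_sF\mid\F_s]$. For $1<\gamma<2$, the space $C^\gamma$ consists of the functions whose derivative is H\"older continuous of order $\gamma-1$.

\medskip
\textbf{Assumptions (H)}
\begin{enumerate}
\item The function $g:[0,1]\times\R^d\times\R\to\R$ is deterministic, and its partial derivatives of orders $1$ to $4$ are continuous and bounded by a constant $L\geq1$.
\item The $\R^d$-valued process $\Theta$ belongs to $\HH^p$ for all $p$.
\item The free term $\zeta$ is $\F_1$-measurable, has $C^3$ paths, and $\|\zeta\|_{C^3}\in L^p(P)$ for all $p$.
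\end{enumerate}

As in Section 3 of \cite{AOY}, we use the family of BSDEs, indexed by $t\in[0,1]$,
\begin{equation}\label{family}
\bar Y(t,r)=\zeta(t)+\int_r^1g(t,\Theta(s),Z(t,s))\,ds-\int_r^1Z(t,s)\,dB(s),\qquad r\in[0,1].
\end{equation}
By uniqueness on $[t,1]$, the field $Z$ in \eqref{family} extends the field $Z$ in \eqref{bsvie} from $\{t\le s\}$ to $[0,1]^2$.

\begin{theorem}\label{main}
Under the assumptions (H), $Z$ has a version such that
\[
\E\Big[\Big(\int_0^1\|Z(\cdot,s)\|_{C^\gamma[0,1]}^2\,ds\Big)^{p/2}\Big]<\infty
\qquad\text{for all }1<\gamma<\tfrac{16}{9}\text{ and all }p.
\]
\end{theorem}

The proof occupies the next five subsections. In them, constants may depend on the data and on the exponents, but never on the grid or on the dictionaries introduced below. Primes on $Z$ and $\zeta$ denote derivatives in $t$. If $G$ is a partial derivative of $g$, we put $G[t,s]:=G(t,\Theta(s),Z(t,s))$.

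\subsection{The first two derivatives}

This step follows the standard method of \cite{EPQ} and \cite{H}.

\begin{lemma}\label{two}
There is a version of $Z$ with $Z(\cdot,s)\in W^{2,2}(0,1)$ for all $(s,\omega)$ and
\[
\|Z(t,\cdot)\|_{\HH^p}+\|Z'(t,\cdot)\|_{\HH^p}\le C_p\ \text{ for all }t,\qquad \|Z''(t,\cdot)\|_{\HH^p}\le C_p\ \text{ for a.a. }t .
\]
For every $t$, the process $Z'(t,\cdot)$ is the integrand of the BSDE with terminal value $\zeta'(t)$ and generator $z\mapsto g_t[t,s]+g_z[t,s]z$.
\end{lemma}

\begin{proof}
Write $Z(t)=Z(t,\cdot)$, and let $\dot Z(t)$ be the integrand of the linear BSDE in the statement. By \eqref{apriori}, $Z(t)$ and $\dot Z(t)$ are bounded in $\HH^p$, and $\|Z(v)-Z(t)\|_{\HH^p}\le C_p|v-t|$.

The process $Z(v)-Z(t)-(v-t)\dot Z(t)$ is the integrand of a BSDE with generator $g_z[t,s]z+e(s)$. By Taylor's formula, its terminal value is at most $\|\zeta\|_{C^2}|v-t|^2$ in modulus, and
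\[
|e(s)|\le C\big(|v-t|^2+|Z(v,s)-Z(t,s)|^2\big).
\]
Hence \eqref{apriori} bounds its $\HH^p$-norm by $C_p|v-t|^2$. Exchanging $t$ and $v$ and adding, we get $\|\dot Z(v)-\dot Z(t)\|_{\HH^p}\le C_p|v-t|$.

A Lipschitz map into the Hilbert space $\HH^2$ is the integral of its a.e.\ derivative. Call this derivative $\ddot Z$. By Fatou's lemma, $\|\ddot Z(t)\|_{\HH^p}\le C_p$. Choose $\ddot Z$ jointly measurable, and take the version
\[
Z(t,s)=Z(0,s)+t\dot Z(0,s)+\int_0^t(t-v)\ddot Z(v,s)\,dv,
\]
set equal to $0$ on the null set of $(s,\omega)$ where $\ddot Z(\cdot,s)\notin L^2(0,1)$.
\end{proof}

Put $\|f\|_W^2:=f(0)^2+f'(0)^2+\int_0^1(f'')^2dt$. Then $|f|,|f'|\le2\|f\|_W$. For an interval $I\subset[0,1]$ define
\[
R(s):=1+|\Theta(s)|+\|Z(\cdot,s)\|_W,\qquad R_I(s):=\frac1{|I|}\int_I|Z''(t,s)|\,dt .
\]
By Lemma \ref{two} and Minkowski's inequality,
\begin{equation}\label{R}
\|R\|_{\HH^p}+\|R_I\|_{\HH^p}\le C_p,\quad\text{uniformly in }I.
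\end{equation}

\subsection{An estimate for families of linear BSDEs}

Let $n=4^j$ with $j\ge1$, and let $t_i=i/n$. Let $J\subset\{0,\dots,n-1\}$ be a set of consecutive indices. Vectors in $\R^J$ are multiplied coordinatewise. We write $|a|_\infty$ for the maximum norm, and $|a|_{BV}:=|a|_\infty+\sum_i|a_{i+1}-a_i|$. A \emph{step} is a vector $i\mapsto1_{\{i\ge i_0\}}$ with $i_0\in J$.

\begin{definition}
A \emph{dictionary} on $J$ is a finite deterministic set $\A\subset[-1,1]^J$ which contains the constant $1$ and is stable under multiplication by steps. Its norm is
\[
|v|_\A:=\min\Big\{\sum_{\phi\in\A}|c_\phi|:\ v=\sum_{\phi\in\A}c_\phi\phi\Big\},\qquad v\in\R^J .
\]
\end{definition}

Any $M$ vectors in $[-1,1]^J$ lie in a dictionary with at most $n(M+1)$ elements. Every $a\in\R^J$ is a combination of steps whose coefficients have absolute sum at most $|a|_{BV}$. Therefore
\begin{equation}\label{norms}
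|av|_\A\le|a|_{BV}|v|_\A,\qquad |v|_\infty\le|v|_\A\le|v|_{BV}\le2n|v|_\infty .
\end{equation}

The next lemma is a form of the known fact that $\ell^1_M$ has martingale cotype $2$, in the sense of Pisier \cite{P1}, with a constant of order $\sqrt{\log M}$.

\begin{lemma}\label{cotype}
If $F$ is an $\F_1$-measurable random vector in $\R^J$ with $|F|_\A\in L^p(P)$, then
\[
\big\||\D F|_\A\big\|_{\HH^p}\le C_p\sqrt{\log(2\#\A)}\ \big\||F|_\A\big\|_p .
\]
\end{lemma}

\begin{proof}
Write $F=\sum c_\phi\phi$ with measurable coefficients such that $\sum|c_\phi|=|F|_\A$. Put $v=\sum|\D c_\phi|$ and $Q(s)=\int_0^sv^2dr$. Then $|\D F|_\A\le v$, and $\E[Q(1)^{p/2}]<\infty$ by the Burkholder--Davis--Gundy inequality. The martingales
\[
N_\phi:=\int_0^\cdot\operatorname{sgn}(\D c_\phi)\,Q^{p/2-1}v\,dB
\]
satisfy $\langle N_\phi\rangle\le Q^{p-1}$. With $q=p/(p-1)$, H\"older's inequality and Lemma \ref{max} give
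\begin{align*}
\frac2p\,\E[Q(1)^{p/2}]&=\E\int_0^1Q^{p/2-1}v^2ds=\sum_\phi\E[c_\phi N_\phi(1)]
\le\big\||F|_\A\big\|_p\,\big\|\max_\phi|N_\phi(1)|\big\|_q\\
&\le C\sqrt{\log(2\#\A)}\ \big\||F|_\A\big\|_p\ \E[Q(1)^{p/2}]^{1/q}.
\end{align*}
Dividing by the last factor proves the lemma.
\end{proof}

\begin{lemma}\label{linear}
Let $\A$ be a dictionary on $J$. For $i\in J$ let $(y_i,z_i)$ solve
\begin{equation}\label{lin}
y_i(r)=\xi_i+\int_r^1\big(g_z[t_i,s]z_i(s)+S_i(s)\big)ds-\int_r^1z_i(s)\,dB(s),
\end{equation}
and suppose that $U:=|\xi|_\A+\int_0^1|S(s)|_\A\,ds$ belongs to $L^{6p}(P)$. Then
\[
\big\||z|_\A\big\|_{\HH^p}\le C_p\sqrt{\log(2\#\A)}\ \|U\|_{6p}.
\]
\end{lemma}

\begin{proof}
Put $b_i(s)=g_z[t_i,s]$. Then $|b_i|\le L$ and $|b_{i+1}-b_i|\le CR/n$, so that $|b|_{BV}\le CR$. Let
\[
\Gamma_i(r)=\exp\Big(\int_0^rb_i\,dB-\frac12\int_0^rb_i^2\,ds\Big).
\]
The variables $\sup_r\Gamma_i(r)^{\pm1}$ are bounded in every $L^p(P)$. By \eqref{R}, the $L^p$-norm of $\sup_r|\log\Gamma_{i+1}(r)-\log\Gamma_i(r)|$ is at most $C_p/n$. Using $|e^x-e^y|\le(e^x+e^y)|x-y|$ and summing over $i$, we find that
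\[
\Lambda:=\sup_{r\le1}\big(|\Gamma(r)|_{BV}+|\Gamma(r)^{-1}|_{BV}\big)\quad\text{satisfies}\quad\|\Lambda\|_p\le C_p\ \text{ for all }p.
\]

By the It\^o formula, $d(\Gamma y)=-\Gamma S\,ds+\Gamma(z+by)\,dB$. Hence, with $F=\Gamma(1)\xi+\int_0^1\Gamma S\,ds$,
\[
z=\Gamma^{-1}\D F-by,\qquad y(r)=\Gamma(r)^{-1}\,\E\Big[\Gamma(1)\xi+\int_r^1\Gamma S\,ds\,\Big|\,\F_r\Big].
\]
From \eqref{norms} we get $|F|_\A\le\Lambda U$ and
\[
|z(s)|_\A\le\Lambda\,|\D F(s)|_\A+CR(s)\,\Lambda\sup_r\E[\Lambda U\mid\F_r].
\]
Now use H\"older's inequality, Lemma \ref{cotype} and Doob's inequality with exponent $3p$, and the bound $\|\Lambda U\|_{3p}\le C_p\|U\|_{6p}$.
\end{proof}

For $f\in W^{2,2}(0,1)$, let $\Delta_nf\in\R^n$ have the coordinates $n(f'(t_{i+1})-f'(t_i))$. We want to estimate
\[
V_n(s):=\Delta_nZ(\cdot,s).
\]
By Lemma \ref{two}, $V_n$ is the process $z$ in \eqref{lin} for the data
\begin{align}
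\xi_i&=n\big(\zeta'(t_{i+1})-\zeta'(t_i)\big),\nonumber\\
S_i(s)&=n\big(g_t[t_{i+1},s]-g_t[t_i,s]\big)+n\big(g_z[t_{i+1},s]-g_z[t_i,s]\big)Z'(t_{i+1},s).\label{source}
\end{align}
Here $|\xi|_{BV}\le2\|\zeta\|_{C^3}$.

For a partial derivative $G$ of $g$, a number $\tau\in[0,1]$, a point $\theta\in\R^d$ and a function $f$, define the vector
\[
\Pi(G,\tau,\theta,f)_i:=G\big(t_i+\tau/n,\ \theta,\ f(t_i+\tau/n)\big).
\]
Let $\mathcal G$ be the set of derivatives of $g$ in $(t,z)$ of order $1$ or $2$. Let $\mu$ be the sum of Lebesgue measure on $[0,1]$ and the unit masses at $0$ and $1$. We claim that
\begin{equation}\label{mix}
S(s)=\sum_{G\in\mathcal G}\int a_{G,\tau}(s)\,\Pi\big(G,\tau,\Theta(s),Z(\cdot,s)\big)\,\mu(d\tau),
\qquad|a_{G,\tau}|_{BV}\le CR\min(R,n).
\end{equation}
To see this, note that $|\cdot|_{BV}$ is submultiplicative, and that $i\mapsto Z'(t_i+\tau/n,s)$ has $BV$-norm at most $3R(s)$. If $R(s)>n$, then \eqref{source} is already of the form \eqref{mix}, with $\tau\in\{0,1\}$. If $R(s)\le n$, we insert into \eqref{source} the identity
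\begin{equation}\label{ftc}
n\big(G[t_{i+1},s]-G[t_i,s]\big)=\int_0^1\big(G_t[x,s]+G_z[x,s]Z'(x,s)\big)\Big|_{x=t_i+\tau/n}\,d\tau .
\end{equation}

\subsection{Small dictionaries on short intervals}

Divide $\{0,\dots,n-1\}$ into $\sqrt n$ \emph{blocks} of $\sqrt n$ consecutive indices. If $\A$ is a dictionary on a block and $v\in\R^n$, then $|v|_\A$ denotes the norm of the restriction of $v$ to that block. The following proof writes a function as a superposition of ridge functions, an idea familiar from approximation by neural networks \cite{Ba}. It relies on $g$ being deterministic.

\begin{proposition}\label{local}
For every $n=4^j$ and every block $J$ there is a dictionary $\A_{n,J}$ on $J$ such that
\[
\log\#\A_{n,J}\le Cj,\qquad\big\||V_n|_{\A_{n,J}}\big\|_{\HH^p}\le C_p\sqrt j .
\]
\end{proposition}

\begin{proof}
Consider the vectors $\Pi(G,\tau,\theta,\ell)$, restricted to $J$, where $G$ is a derivative of $g$ in $(t,z)$ of order $1$, $2$ or $3$, where $\ell(x)=\ell_0+\ell_1x$, and where $\ell_0,\ell_1$ and the coordinates of $\theta$ lie in $[-4n^2,4n^2]$. Let $\A=\A_{n,J}$ be the smallest dictionary which contains $L^{-1}\Pi(G,\tau,\theta,\ell)$ whenever all the parameters, including $\tau$, lie in $n^{-2}\mathbb Z$. Then $\log\#\A\le Cj$.

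Rounding the parameters to this lattice changes $\Pi$ by at most $C/n$ in the maximum norm. So \eqref{norms} gives
\begin{equation}\label{ridge}
|\Pi(G,\tau,\theta,\ell)|_\A\le C\quad\text{for all parameters in the above range.}
\end{equation}

Let $I=\bigcup_{i\in J}[t_i,t_{i+1}]$, so that $|I|^2=1/n$. Fix $(s,\omega)$ and $G\in\mathcal G$, and put $f=Z(\cdot,s)$ and $\theta=\Theta(s)$.

Suppose first that $R\le n^2$. Let $\ell$ be the tangent to $f$ at the left endpoint of $I$, and let $e=f-\ell$. Then $\int_I|e'|\le|I|\int_I|f''|=R_I/n$, and for $x\in I$,
\[
G(x,\theta,f(x))=G(x,\theta,\ell(x))+\int_I1_{\{x\ge v\}}\,G_z\big(x,\theta,\ell(x)+e(v)\big)\,e'(v)\,dv .
\]
The affine function $\ell+e(v)$ has slope at most $2R$ in modulus and takes the value $f(v)$ at $v$. Its coefficients are therefore at most $4n^2$ in modulus. For $x=t_i+\tau/n$, the indicator is a step or is zero. Hence \eqref{ridge} yields
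\[
|\Pi(G,\tau,\theta,f)|_\A\le C(1+R_I/n).
\]

If $R>n^2$, then \eqref{norms} gives $|\Pi(G,\tau,\theta,f)|_\A\le2nL\le2LR/n$. In both cases \eqref{mix} implies
\[
|S|_\A\le CR\min(R,n)\Big(1+\frac{R+R_I}{n}\Big)\le CR\,(R+R_I).
\]
We conclude by \eqref{R} and Lemma \ref{linear}.
\end{proof}

Summing over the blocks gives $\||V_n|_\infty\|_{\HH^p}\le C_pn^{1/4}\sqrt j$, which already yields every exponent below $7/4$. To reach $16/9$ we feed Proposition \ref{local} back into the equation.

\subsection{An entropy bound}

For $f\in W^{2,2}(0,1)$ define, with $n=4^j$ in the sum,
\[
\|f\|_*^2:=\|f\|_W^2+\sum_{j\ge1}\frac{1}{j^{3}\sqrt n}\sum_{J}|\Delta_nf|^2_{\A_{n,J}},\qquad
\mathcal K:=\{f:\|f\|_*\le1\}.
\]
The set $\mathcal K$ is deterministic. By Proposition \ref{local} and Minkowski's inequality in $L^{p/2}(P)$,
\begin{equation}\label{rho}
\rho(s):=1+|\Theta(s)|+\|Z(\cdot,s)\|_*\quad\text{belongs to }\HH^p\text{ for all }p .
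\end{equation}
Also $\rho\ge R$. The covering numbers $\mathcal N$ are recalled in the Appendix.

\begin{lemma}\label{entropy}
For every $\alpha>2/9$ we have $\log\mathcal N(\mathcal K,\|\cdot\|_\infty,\epsilon)\le C\epsilon^{-2\alpha}$ for $0<\epsilon\le1$.
\end{lemma}

\begin{proof}
Identify a vector in $\R^n$ with a function which is constant on each cell $[t_i,t_{i+1})$. Then $\Delta_nf=E_nf''$, where $E_n$ is the orthogonal projection of $L^2(0,1)$ onto such functions.

\emph{Step 1.} Let $f\in\mathcal K$. By the Cauchy--Schwarz inequality, $\sum_J|\Delta_nf|_{\A_{n,J}}\le j^{3/2}n^{1/2}$. An element of $\A_{n,J}$, extended by zero, has $L^2$-norm at most $n^{-1/4}$. Thus $\Delta_n\mathcal K$ lies in the absolutely convex hull of at most $e^{Cj}$ vectors of norm at most $j^{3/2}n^{1/4}$. Maurey's bound \eqref{maurey} gives
\begin{equation}\label{level}
\log\mathcal N(\Delta_n\mathcal K,\|\cdot\|_{L^2},\epsilon)\le Cj^4\,2^j\epsilon^{-2}
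\end{equation}
for $\epsilon\le1$. This also holds for $\epsilon>1$, when one ball centred at $0$ suffices.

\emph{Step 2.} Fix $n_0=4^{j_0}$ with $j_0\geq1$, and put $\delta=n_0^{-5/4}$. We have
\[
f''=E_{n_0}f''+\sum_{j>j_0}(\mathrm{Id}-E_{n/4})\Delta_nf .
\]
For $j>j_0$, replace $\Delta_nf$ by the centre of a ball from \eqref{level} of radius $\epsilon_j=2^{j+j_0}\delta$. The logarithm of the number of choices is at most
\[
\sum_{j>j_0}Cj^4\,2^j\epsilon_j^{-2}\le Cj_0^4\,\delta^{-2}n_0^{-3/2}=Cj_0^4\,n_0 .
\]
The error in the $j$th term has $L^2$-norm at most $\epsilon_j$, and has mean zero on each cell of length $4/n$. Its primitive therefore has $L^2$-norm at most $4\epsilon_j/n=4\delta\,2^{j_0-j}$. So the total error in $f'$ is at most $4\delta$ in $L^2$.

The triple $(f(0),f'(0),E_{n_0}f'')$ lies in a Euclidean unit ball of dimension $n_0+2$. It can be specified within $\delta$ by one of $(3/\delta)^{n_0+2}$ points. Altogether, $\mathcal K$ is covered by $\exp(Cj_0^4n_0)$ balls of radius $C\delta$ in $W^{1,2}(0,1)$.

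\emph{Step 3.} By \eqref{birman}, each of these balls is covered by $\exp(Cn_0)$ uniform balls of radius $\delta/n_0=n_0^{-9/4}$. Hence $\log\mathcal N(\mathcal K,\|\cdot\|_\infty,n_0^{-9/4})\le Cj_0^4n_0$ for every $j_0$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We use chaining in the manner of Dudley \cite{Du}. Fix $\alpha\in(2/9,1)$ and $n=4^j$, and take $J=\{0,\dots,n-1\}$. For $m\ge0$, let $\mathcal P_m$ be the set of vectors $\Pi(G,\tau,\theta,f)$ with
\[
G\in\mathcal G,\qquad\tau\in[0,1],\qquad|\theta|\le2^{m+1},\qquad f\in2^{m+1}\mathcal K .
\]
In the uniform norms, $\Pi$ is Lipschitz in $\theta$ and $f$ with constant $C$, and in $\tau$ with constant $C2^m$. By Lemma \ref{entropy}, for each $k\ge0$ the set $\mathcal P_m$ has a $2^{-k}$-net with at most $\exp(C2^{2\alpha(m+k)})$ points.

Let $\pi_{m,k}(v)$ be the first nearest point to $v$ in this net, and let $\pi_{m,-1}=0$. For $v\in\mathcal P_m$,
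\[
v=\sum_{k\ge0}\big(\pi_{m,k}(v)-\pi_{m,k-1}(v)\big),
\]
and the $k$th term has maximum norm at most $C2^{-k}$. Normalising the possible values of this term, we obtain a dictionary $\A^{m,k}$ such that
\[
|\pi_{m,k}(v)-\pi_{m,k-1}(v)|_{\A^{m,k}}\le C2^{-k},\qquad
\log(2\#\A^{m,k})\le Cj\,2^{2\alpha(m+k)} .
\]

On $\{2^m\le\rho(s)<2^{m+1}\}$, define $S^{m,k}(s)$ by replacing $\Pi$ in \eqref{mix} by $\pi_{m,k}(\Pi)-\pi_{m,k-1}(\Pi)$. Elsewhere put $S^{m,k}(s)=0$. By \eqref{norms} and \eqref{mix},
\[
|S^{m,k}|_{\A^{m,k}}\le C2^{-k}\min(1,n2^{-m})\,\rho^2 .
\]
In view of \eqref{rho}, $S=\sum_{m,k}S^{m,k}$ with absolute convergence in $L^p(\Omega;L^1(0,1))$. By linearity and \eqref{apriori}, $V_n$ is the sum of the solutions of \eqref{lin} with data $(\xi,0)$ and $(0,S^{m,k})$.

Apply Lemma \ref{linear} to the first of these with the dictionary of steps, and to the others with $\A^{m,k}$. This gives
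\[
\big\||V_n|_\infty\big\|_{\HH^p}\le C_p\sqrt j\,\Big(1+\sum_{m,k\ge0}2^{\alpha(m+k)}2^{-k}\min(1,n2^{-m})\Big)\le C_p\sqrt j\;n^{\alpha}.
\]
Finally, \eqref{holder} applied to $Z'(\cdot,s)$ shows that
\[
\|Z(\cdot,s)\|_{C^\gamma}\le CR(s)+C\sum_{j\ge1}n^{\gamma-2}\,|V_n(s)|_\infty .
\]
The right side is in $\HH^p$ if $\gamma<2-\alpha$. Since $\alpha>2/9$ is arbitrary, the theorem is proved. \hfill$\square$

\medskip
The exponent improves if $g_{zz}$ has bounded variation in $z$, as it does for $g=\sqrt{1+z^2}$. This explains why the example in the next section has an oscillating generator.

\begin{proposition}
Assume (H). Suppose also that $g$ does not depend on $t$ and that $\sup_\theta\int_\R|g_{zzz}(\theta,z)|\,dz<\infty$. Then the conclusion of Theorem \ref{main} holds for all $1<\gamma<2$.
\end{proposition}

\begin{proof}
Put $f=Z(\cdot,s)$ and $\Psi(z)=\int_0^z|g_{zzz}(\Theta(s),x)|\,dx$. Since $\Psi$ is bounded, integration by parts gives
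\[
\int_0^1|g_{zzz}[t,s]|\,(f')^2dt=\int_0^1(\Psi\circ f)'f'\,dt\le CR .
\]
Hence $t\mapsto g_{zz}[t,s]f'(t)$ has supremum and total variation at most $CR$. By \eqref{source} and \eqref{ftc}, $|S|_{BV}\le CR^2$. Lemma \ref{linear} with the dictionary of steps gives $\||V_n|_\infty\|_{\HH^p}\le C_p\sqrt j$, and we conclude as above.
\end{proof}

\section{Existence of non-smooth solutions with smooth data}

In this section $g(z)=\sin z$, the letter $\mathrm i$ is the imaginary unit, and $e_m(t)=\exp(4\pi\mathrm imt)$.

\begin{theorem}\label{example}
Let $\gamma>(3+\sqrt{17})/4$, and let $w=\re\sum_{m\ge0}w_me_m$ be a deterministic function with $|w_m|\le C(1+m)^{-1-\gamma}$. Then there is a smooth $\F_{3/4}$-measurable free term $\zeta$ such that the solution of \eqref{sine} satisfies
\[
Z(t,s)=w(t-s),\qquad0\le t\le s\le\tfrac12 .
\]
If also $\gamma<2$, one may take $w(x)=|\sin4\pi x|^\gamma$. In that case every version of $Z$ has, for a.a.\ $(s,\omega)$ with $0<s\le1/2$, a path $Z(\cdot,s)$ which belongs to no $C^{\gamma'}[0,s]$ with $\gamma'>\gamma$.
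\end{theorem}

We choose $Z$ first and then read off $\zeta$. By a \emph{field} we mean a family $Z(t,\cdot)$, $t\in[0,1]$, of square integrable progressive processes which vanish outside a bounded time interval. Put
\[
\I(Z)(t):=\int Z(t,s)\,dB(s)-\int\sin Z(t,s)\,ds .
\]
This is the increment of $\bar Y(t,\cdot)$ in \eqref{family}. Since $\sin0=0$, the map $\I$ is additive over fields carried by disjoint time intervals. Given a rough function $f$, we look for a field $Z$ such that $f+\I(Z)$ is smooth.

\subsection{Lowering the frequency}

Fix constants $K=(K_p)_{p\ge2}$. A random trigonometric polynomial $f=\re\sum_{0\le m<n}c_me_m$ is \emph{of type $(n,\kappa)$ at time $r$} if its coefficients are $\F_r$-measurable and
\begin{equation}\label{type}
\Big\|\sum_mc_mx_m\Big\|_p\le K_p\,n^{-\kappa}\,|x|\qquad\text{for all }x\in\mathbb C^n\text{ and all }p .
\end{equation}
Here $n$ is any positive integer and $|x|$ is the Euclidean norm. The constants below may depend on $K$ and on the exponents, but not on $n$, $r$ or $f$.

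\begin{lemma}\label{step}
Let $\kappa>5/2$ and $\varepsilon>0$ be such that $h:=\max(0,\,6-2\kappa+4\varepsilon)<1$. Let $f$ be of type $(n,\kappa)$ at time $r$, and put $H=\lceil n^h\rceil$. Then there is a field $Z$ carried by $[r,r']$, where $r'=r+Cn^{-2}$, such that
\[
\sup_t\E\int Z(t,s)^2ds\le Cn^{-\varepsilon},\qquad f+\I(Z)=f_1+f_2,
\]
and the following hold.
\begin{description}
\item[(i)] $f_1=\re\sum_{0\le m<H}c'_me_m$, with $\F_{r'}$-measurable coefficients satisfying
\[
\Big\|\sum_mc'_mx_m\Big\|_p\le C_p\,n^{-1}H^{-1/2}|x|\qquad\text{for all }x\in\mathbb C^H.
\]
\item[(ii)] $\big\|\|f_2\|_{C^q}\big\|_p\le C_{p,q}\,n^{-\varepsilon/2}$ for all $p$ and $q$.
\end{description}
\end{lemma}

\begin{proof}
Let $\chi(x)=\sum_{l\ge1}\chi_l\sin(lx)$ be a $C^\infty$, odd, $2\pi$-periodic function with $\chi(x)=x$ for $|x|\le1$. Put $T_0=\sum|\chi_l|$. Partition $[0,T_0)$ into intervals, two of length $|\chi_l|/2$ for each $l$. On both of them put $b_1=l\operatorname{sgn}\chi_l$. Put $b_2=1$ on one and $b_2=-1$ on the other. Then $b_1\in L^2(0,T_0)$, and the addition formula gives
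\begin{equation}\label{identity}
\int_0^{T_0}\sin\big(b_1(v)x+b_2(v)y\big)\,dv=\chi(x)\cos y,\qquad x,y\in\R .
\end{equation}

Split the frequencies of $f$ into bands of width $H$. With $c_m=0$ for $m\ge n$, let
\[
A_k=\sum_{0\le m<H}c_{kH+m}\,e_m,\qquad0\le k<\lceil n/H\rceil .
\]
For $\lambda=(k,l)$ with $l\in\{0,1\}$, put $P_\lambda=\re(\mathrm i^lA_k)$ and $\ell_\lambda(t)=4\pi kHt-l\pi/2$. There are at most $4n/H$ indices $\lambda$, and
\[
f=\re\sum_ke_{kH}A_k=\sum_\lambda P_\lambda\cos\ell_\lambda .
\]
Set $a:=Hn^{-3-\varepsilon}$. Since $H\ge n^{6-2\kappa+4\varepsilon}$, we have
\begin{equation}\label{sizes}
n^{-\kappa}\sqrt H\le a\,n^{-\varepsilon},\qquad\frac{an}{H}=n^{-2-\varepsilon}.
\end{equation}
In particular, \eqref{type} gives $\|A_k(t)/a\|_p\le K_pn^{-\varepsilon}$ for every $t$.

Starting at time $r$, assign to the indices $\lambda$ consecutive intervals $[r_\lambda,r_\lambda+aT_0)$. Their total length is at most $4T_0n^{-2}$. Define
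\[
Z(t,r_\lambda+av):=b_1(v)\,\frac{P_\lambda(t)}{a}+b_2(v)\,\ell_\lambda(t),\qquad0\le v<T_0,
\]
and $Z=0$ elsewhere. As $|\ell_\lambda|\le Cn$, we get $\E\int Z(t,s)^2ds\le C(an/H)n^2=Cn^{-\varepsilon}$. By \eqref{identity},
\begin{equation}\label{three}
f+\I(Z)=a^{-1/2}\sum_\lambda N_\lambda P_\lambda+a^{1/2}\sum_\lambda N'_\lambda\ell_\lambda
+\sum_\lambda\big(P_\lambda-a\chi(P_\lambda/a)\big)\cos\ell_\lambda .
\end{equation}
The pairs $(N_\lambda,N'_\lambda)$ are the integrals of $(b_1,b_2)$ against the rescaled Brownian increments. They are independent centred Gaussian pairs with a fixed law, and they are independent of $\F_r$. Let $f_1$ be the first term on the right of \eqref{three}, and let $f_2$ be the sum of the other two.

\emph{Proof of (i).} The coefficients of $f_1$ are $c'_m=a^{-1/2}\sum_{k,l}N_{(k,l)}\mathrm i^lc_{kH+m}$. Condition on $\F_r$, and then use Minkowski's inequality and \eqref{type}. This gives
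\[
\Big\|\sum_mc'_mx_m\Big\|_p\le\frac{C_p}{\sqrt a}\Big(\sum_k\Big\|\sum_mc_{kH+m}x_m\Big\|_p^2\Big)^{1/2}
\le C_p\sqrt{\frac{n}{aH}}\;n^{-\kappa}|x| .
\]
By \eqref{sizes}, the right side is at most $C_p\sqrt{an/H}\,H^{-1/2}|x|\le C_pn^{-1}H^{-1/2}|x|$.

\emph{Proof of (ii).} The second term in \eqref{three} is affine in $t$. Its two coefficients are centred Gaussian variables with variance at most $C(an/H)n^2=Cn^{-\varepsilon}$.

For the third term, put $M=\max_k\|A_k\|_\infty/a$. Bernstein's inequality gives $\|A_k'\|_\infty\le4\pi H\|A_k\|_\infty$. Hence $\|A_k\|_\infty$ is at most twice the maximum of $|A_k|$ over a fixed grid of $CH$ points, and therefore
\begin{equation}\label{M}
\E[M^{p'}]\le C_{p'}\,n^{1-p'\varepsilon}\qquad\text{for every }p'\ge2 .
\end{equation}
The third term vanishes identically when $M\le1$. By Bernstein's inequality and the chain rule, its $C^q$-norm is at most $C_qn^{q+1}M^{q+1}1_{\{M>1\}}$. Taking $p'$ large in \eqref{M}, we see that the $L^p$-norm of this variable decays faster than any power of $n$.
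\end{proof}

\subsection{The recursion}

\begin{definition}
An exponent $\kappa$ is \emph{removable} if there is $c>0$ such that the following holds for every $K$. For every $f$ of type $(n,\kappa)$ at time $r$, there is a field $Z$ carried by $[r,r+Cn^{-c}]$ with
\begin{equation}\label{removable}
\sup_t\E\int Z(t,s)^2ds\le Cn^{-c},\qquad\big\|\|f+\I(Z)\|_{C^q}\big\|_p\le C_{p,q}\,n^{-c}\quad\text{for all }p,q .
\end{equation}
\end{definition}

\begin{proposition}\label{recursion}
Every $\kappa>\kappa^*:=(7+\sqrt{17})/4$ is removable.
\end{proposition}

\begin{proof}
If $\kappa>3$, choose $\varepsilon$ so that $h=0$ in Lemma \ref{step}. Then $H=1$, and $f_1$ is constant in $t$ with $\|f_1\|_p\le C_p/n$. So $\kappa$ is removable.

Now let $5/2<\kappa\le3$, and choose $\varepsilon$ with $h=6-2\kappa+4\varepsilon<1$. Since $H\le2n^h$, the polynomial $f_1$ is of type $(H,\kappa')$ at time $r'$, with new constants $K'$ and
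\[
\kappa'=\frac12+\frac1h .
\]
If $\kappa'$ is removable, follow the field of Lemma \ref{step} by a field satisfying \eqref{removable} for $f_1$. Because $H\ge n^h$, the combined field shows that $\kappa$ is removable.

Any number above a removable exponent is removable. Let $\kappa_0\le3$ be the infimum of the removable exponents, and suppose that $\kappa_0>\kappa^*$. The number $\kappa^*$ is the larger root of
\[
(\kappa-\tfrac12)(6-2\kappa)=1,
\]
so $(\kappa_0-\frac12)(6-2\kappa_0)<1$. For $\kappa$ slightly below $\kappa_0$ and $\varepsilon$ small, we then have $(\kappa_0-\frac12)h<1$, that is, $\kappa'>\kappa_0$. Thus $\kappa'$ is removable, and so is $\kappa$. This contradicts the definition of $\kappa_0$.
\end{proof}

\subsection{Proof of Theorem \ref{example}}

Put $\kappa=1+\gamma>\kappa^*$, and define $Z(t,s)=w(t-s)$ for $t\in[0,1]$ and $s\le1/2$. Since $w$ has period $1/2$, the number $w_*=\int_0^{1/2}\sin w(t-s)\,ds$ does not depend on $t$. Moreover,
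\[
\int_0^{1/2}w(t-s)\,dB(s)=\re\sum_{m\ge0}c_me_m(t),\qquad c_m=w_m\int_0^{1/2}e_m(-s)\,dB(s).
\]
Let $F_0$ be the term $m=0$ of this series. For $j\ge1$, let $F_j$ be the part with $2^{j-1}\le m<2^j$.

The functions $e_m$ are orthogonal on $[0,1/2]$. So every finite sum $\sum c_mx_m$ is a centred complex Gaussian variable with second absolute moment $\frac12\sum|w_mx_m|^2$. Hence $F_j$ is of type $(2^j,\kappa)$ at every time $r\ge1/2$, with constants independent of $j$.

Take $C$ and $c$ from Proposition \ref{recursion}, and choose $j_0\geq1$ with $\sum_{j\ge j_0}C2^{-cj}\le1/4$. For $j\ge j_0$, choose fields $Z_j$ which satisfy \eqref{removable} for $F_j$ and are carried by consecutive intervals in $[1/2,3/4]$. For $s>1/2$ put $Z=\sum_{j\geq j_0}Z_j$. Then $\sup_t\|Z(t,\cdot)\|_{\HH^2}<\infty$, and
\[
\zeta:=\I(Z)=-w_*+\sum_{j<j_0}F_j+\sum_{j\ge j_0}\big(F_j+\I(Z_j)\big).
\]
By \eqref{removable}, the last series converges absolutely in $L^p(\Omega;C^q[0,1])$ for all $p$ and $q$. Thus $\zeta$ is smooth and $\F_{3/4}$-measurable. The process
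\[
\bar Y(t,r)=\int_0^rZ(t,s)\,dB(s)-\int_0^r\sin Z(t,s)\,ds
\]
solves \eqref{family} together with $Z$. By uniqueness, $(\bar Y(t,t),Z(t,s))$ is the solution of \eqref{sine}.

Finally, let $w(x)=|\sin4\pi x|^\gamma$ with $\gamma<2$, and let $d(x)$ be the distance from $x$ to $\frac14\mathbb Z$. Then $w'$ is absolutely continuous, $|w''|\le Cd^{\gamma-2}$ and $|w'''|\le Cd^{\gamma-3}$. Splitting the integral according to whether $d(x)\le2v$, we get
\[
\int_0^{1/2}|w''(x+v)-w''(x)|\,dx\le Cv^{\gamma-1},\qquad 0<v\le\tfrac14 .
\]
With $v=1/(4m)$ this gives $m^2|w_m|\le Cm^{1-\gamma}$, as required.

For a.a.\ $(s,\omega)$ with $s\le1/2$, any version of $Z(\cdot,s)$ equals $w(\cdot-s)$ a.e.\ on $[0,s]$. As $t\uparrow s$, the derivative of this function is asymptotic to a nonzero multiple of $(s-t)^{\gamma-1}$. This proves the last assertion. \hfill$\square$

\medskip
The singularity is not confined to the diagonal, since it also occurs along the line $s-t=1/4$. Theorems \ref{main} and \ref{example} together prove \eqref{bounds}.

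\section{Application: Controlled forward-backward systems}

In the control problem of \cite{AOY} the free term does not depend on $t$. We show that the same bounds hold there, with deterministic coefficients. Let $u$ be a real-valued progressive control, let $X$ be the corresponding forward state, and consider the backward equation without jumps
\begin{equation}\label{control}
\begin{split}
Y(t)=\eta(X(1))&+\int_t^1\big\{g(t,s,X(s),Y(s),Z(t,s),u(s))+\beta(t,s)u(s)\big\}\,ds\\
&-\int_t^1Z(t,s)\,dB(s),\qquad t\in[0,1].
\end{split}
\end{equation}
Here $g$ and the memory kernel $\beta$ are deterministic. Replacing $Y(t)$ on the left by $Y(t)+\int_0^t\beta(t,s)u(s)\,ds$ turns \eqref{control} into \eqref{bsvie}, with the same $Z$ and with
\begin{equation}\label{reduce}
\zeta(t)=\eta(X(1))+\int_0^1\beta(t,s)u(s)\,ds,\qquad\Theta(s)=(s,X(s),Y(s),u(s)).
\end{equation}

\begin{theorem}
\begin{description}
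\item[(i)] Suppose that $g$ has bounded continuous derivatives of orders $1$ to $4$, that $\beta\in C^3([0,1]^2)$, and that $u,X\in\HH^p$ and $\eta(X(1))\in L^p(P)$ for all $p$. Then $Z$ has a version which satisfies \eqref{hyp} and is of class $C^\gamma$ in $t$ for all $s,\omega$ and all $\gamma<16/9$.
\item[(ii)] Let $g=\sin z$, $\eta=0$ and $(3+\sqrt{17})/4<\gamma<2$. There are a kernel $\beta\in C^\infty([0,1]^2)$ and a control $u$, with $\sup_s|u(s)|\in L^p(P)$ for all $p$, such that $Z(t,s)=|\sin4\pi(s-t)|^\gamma$ for $0\le t\le s\le1/2$.
\end{description}
\end{theorem}

\begin{proof}
(i) By the BSVIE estimate quoted in the Appendix, $Y\in\HH^p$ for all $p$. So the data \eqref{reduce} satisfy (H). Apply Lemma \ref{two} and Theorem \ref{main}, and set $Z(\cdot,s)=0$ on the exceptional null set.

(ii) Take $\zeta$ from Theorem \ref{example}, and expand it in Chebyshev polynomials:
\[
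\zeta(t)=\sum_{m\ge1}\zeta_mT_{m-1}(2t-1).
\]
The $\zeta_m$ are the cosine coefficients of $x\mapsto\zeta((1+\cos x)/2)$. Hence, for each $p$, the norms $\|\zeta_m\|_p$ decay faster than any power of $m$. We can therefore choose $p_m\uparrow\infty$ so slowly that $\|\zeta_m\|_{p_m}\le m^{-p_m}$ for large $m$. Put $\beta_m=m^{-p_m/2}$. Then both $\beta_m$ and $\|\zeta_m/\beta_m\|_p$ decay faster than any power of $m$.

The functions $\varphi_m(s)=\sqrt8\sin(4\pi ms)$ are orthonormal on $[3/4,1]$. Define
\[
\beta(t,s)=\sum_{m\ge1}\beta_mT_{m-1}(2t-1)\varphi_m(s),\qquad
u(s)=1_{\{s>3/4\}}\sum_{m\ge1}\frac{\zeta_m}{\beta_m}\varphi_m(s).
\]
The $C^q$-norms of $T_m$ and $\varphi_m$ grow polynomially in $m$, so $\beta$ is $C^\infty$. The control $u$ has the stated moments, and it is predictable because $\zeta$ is $\F_{3/4}$-measurable. Since $\int_0^1\beta(t,s)u(s)\,ds=\zeta(t)$, the claim follows from \eqref{reduce} and Theorem \ref{example}.
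\end{proof}

\section{Appendix}

\subsection{Estimates from stochastic analysis}

Let $f(s,z)$ be progressive and $L$-Lipschitz in $z$, let $\xi$ be $\F_1$-measurable, and suppose that the right side of \eqref{apriori} is finite. Then the BSDE $y(r)=\xi+\int_r^1f(s,z(s))ds-\int_r^1z\,dB$ has a unique square integrable solution, and
\begin{equation}\label{apriori}
\big\|\sup_r|y(r)|\big\|_p+\|z\|_{\HH^p}\le C_{p,L}\Big\||\xi|+\int_0^1|f(s,0)|\,ds\Big\|_p .
\end{equation}
See Proposition 3.2 and Theorem 4.2 in \cite{BDH}.

Consider next a BSVIE with free term $\zeta$ and a generator $f(t,s,y,z)$ which is uniformly Lipschitz in $(y,z)$. If $\int_0^1\zeta(t)^2dt+\int_0^1\int_t^1f(t,s,0,0)^2ds\,dt$ belongs to $L^{p/2}(P)$, then there is a unique solution, and $Y\in\HH^p$. See Theorem 2.1 in \cite{DD} and the references given there.

\begin{lemma}\label{max}
Let $N_1,\dots,N_M$ be continuous local martingales starting at $0$. Let $A$ be a continuous adapted increasing process with $A(0)=0$ and $\langle N_k\rangle\le A$ for all $k$. Then, for $1\le q\le2$,
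\[
\big\|\max_k|N_k(1)|\big\|_q\le C\sqrt{\log(2M)}\ \big\|A(1)^{1/2}\big\|_q .
\]
\end{lemma}

\begin{proof}
Put $r=4+\log M$. The Burkholder--Davis--Gundy inequality for continuous martingales holds in $L^r$ with the constant $2\sqrt r$; see \cite{CK}. So for all stopping times $\tau\le1$,
\[
\E\big[\max_k|N_k(\tau)|^r\big]\le M(4r)^{r/2}\,\E\big[A(\tau)^{r/2}\big].
\]
Lenglart's inequality \cite[Proposition IV.4.7]{RY} states that if $U\geq0$ is continuous and adapted, $A'$ is continuous, adapted and increasing, both start at $0$, and $\E[U(\tau)]\le\E[A'(\tau)]$ for all such $\tau$, then $\E[\sup U^b]\le\frac{2-b}{1-b}\E[A'(1)^b]$ for $0<b<1$. Apply it with $b=q/r\le1/2$, and use $M^{1/r}\le e$.
\end{proof}

\subsection{Covering numbers and H\"older norms}

For a subset $\mathcal C$ of a normed space, $\mathcal N(\mathcal C,\|\cdot\|,\epsilon)$ is the least number of closed balls of radius $\epsilon$ which cover $\mathcal C$. We use three classical facts.

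\begin{itemize}
\item (Maurey; see \cite{P2}.) If $\mathcal C$ is the absolutely convex hull of $M$ vectors of norm at most $b$ in a Hilbert space, then
\begin{equation}\label{maurey}
\log\mathcal N(\mathcal C,\|\cdot\|,\epsilon)\le\lceil b^2/\epsilon^2\rceil\log(2M+1).
\end{equation}
\item (Birman and Solomyak \cite{BS}.) If $\mathcal C$ is the unit ball of $W^{1,2}(0,1)$, then
\begin{equation}\label{birman}
\log\mathcal N(\mathcal C,\|\cdot\|_\infty,\epsilon)\le C/\epsilon,\qquad0<\epsilon\le1 .
\end{equation}
\item If $f$ is continuous on $[0,1]$ and $0<b<1$, then
\begin{equation}\label{holder}
\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^b}\le C\sum_{j\ge1}4^{jb}\max_{0\le i<4^j}\big|f((i+1)4^{-j})-f(i4^{-j})\big| .
\end{equation}
This follows by expanding $x$ and $y$ in base $4$, as in the proof of Kolmogorov's continuity criterion.
\end{itemize}

\end{document}
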